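\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dom}{\mathsf{Dom}}
\newcommand{\Load}{\mathsf{Load}}
\newcommand{\Rem}{\mathsf{Rem}}
\newcommand{\Fut}{\mathsf{Fut}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Safe Near-Optimal Scheduling in Quasi-Polynomial Time on a Slightly Faster Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safe Near-Optimal Scheduling in Quasi-Polynomial Time}
\institute{}
\maketitle

\begin{abstract}
We study preemptible hard and soft tasks with random computation and inter-arrival times on one processor. The known algorithms with a guarantee on the cost of missed soft deadlines solve a Markov decision process (MDP) that is exponential in the number of tasks. We show that an arbitrarily small speed-up avoids this. For every task system whose hard tasks are schedulable, and every $\eps>0$, we give a scheduler for a processor of speed $1+\eps$ that never misses a hard deadline. Over every horizon beyond a polynomial bound, its expected cost-weighted miss ratio exceeds that of the best safe unit-speed scheduler by at most $\eps$. Each decision takes time quasi-polynomial in the number of tasks and the largest inter-arrival time. The scheduler only has to know the deadlines, the costs and the domains of the distributions. Some speed-up is necessary unless SAT has a randomised quasi-polynomial algorithm: at unit speed, it is coNP-hard to tell an optimal miss ratio of at most $\eps$ from one of at least $1-\eps$.
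\end{abstract}

\section{Introduction}

In this paper, we ask whether hard and soft tasks can be scheduled safely and near-optimally without exploring an exponential state space. We show that they can, in every task system whose hard tasks are schedulable, if the processor is slightly faster than that of the optimal scheduler.

The problem is due to Geeraerts, Guha and Raskin~\cite{ggr18}. Each of $n$ tasks releases jobs at random times. A job has a deadline and a random computation time, which is revealed only when it completes. Jobs of hard tasks must never be late, and each late job of a soft task has a cost. The goal is to minimise the mean cost. The problem is PP-hard, and it can be solved in exponential time on an MDP that records the state of every task~\cite{ggr18}.

Busatto-Gaston, Chakraborty, Guha, P\'erez and Raskin~\cite{bcgpr21} consider unknown distributions. They give two sufficient conditions for learning them safely, and prove that an optimal strategy for an accurate enough model is near-optimal. Computing that strategy is the bottleneck they identify. For large systems they therefore use Monte-Carlo tree search, which is safe and performs well in their experiments, but has no guarantee on the cost.

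\paragraph{Contributions.}
Let $N$ bound the number of tasks and the inter-arrival times. Let $W$ be the mean cost of running no soft job at all, so that mean cost divided by $W$ is the weighted miss ratio. Let $\OPT_t$ be the least expected cost of a safe unit-speed scheduler over $t$ ticks.

First, we give a safe scheduler that uses one extra unit of work every $1/\eps$ ticks, takes time $\exp((\eps^{-1}\log N)^{O(1)})$ per tick, and has expected cost at most
\[
\OPT_t+\eps Wt\qquad\text{for all } t\ge (N/\eps)^{O(1)}
\]
(Thm.~\ref{thm:main}). Nothing is assumed about the utilisation, the spread of the deadlines or the shape of the distributions. The bound on $t$ matters, since a guarantee in the limit alone could be met by solving the exponential MDP in the background.

The proof removes two sources of exponential growth. The first is the progress of the pending jobs. We keep polylogarithmically many large jobs, and replace all others by polylogarithmically many counters (Sect.~\ref{sec:compress}). The second is the arrival phase of each task. These phases predict future releases and cannot be forgotten. We show that, on each time scale, the value function is concentrated with respect to all the phases except those of a set of tasks of which few release a job. One sampled future per dyadic interval is then enough to plan (Sect.~\ref{sec:plan}).

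Second, the same guarantee holds when the distributions are unknown (Thm.~\ref{thm:learn}). Neither sampling condition of~\cite{bcgpr21} is needed.

Third, the speed-up cannot be dropped. At unit speed, distinguishing an optimal mean cost of at most $\eps W$ from one of at least $(1-\eps)W$ is coNP-hard, even with numbers in unary and a single soft task (Thm.~\ref{thm:hard}).

The error in our guarantee is additive, and the running time depends on the numerical values of the time parameters. Its exponent is a polynomial of high degree, so the algorithm is of theoretical interest only.

\paragraph{Related works.}
The approach of~\cite{bcgpr21} is adapted to non-preemptible tasks in~\cite{mnb22}. We know of no earlier subexponential algorithm with a near-optimality guarantee for the problem of~\cite{ggr18}, with or without speed-up. Approximation schemes against adaptive optima exist for stochastic knapsack with extra capacity~\cite{bgk11} and for some other stochastic dynamic programs~\cite{flx18}. Quasi-polynomial schemes exist for departing customers~\cite{segev22} and for Bernoulli jobs on parallel machines~\cite{hwang26}. These problems have a fixed set of jobs, with no recurring arrivals and no hard tasks. Index policies for deadline scheduling with random arrivals are studied in~\cite{yxt16}. Sparse sampling~\cite{kmn02} is exponential in the horizon, which here is polynomial in $N$. MDPs with exogenous inputs are studied from a statistical viewpoint in~\cite{wssw24}.

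We borrow several ideas. Speed augmentation is from~\cite{kp00}, and separating large from small stochastic jobs is as in~\cite{bgk11}. Our shield~\cite{shields} is the processor-demand test of~\cite{bmr90}. The index of a small job is that of Gittins~\cite{gittins79}, analysed in the manner of Weber~\cite{weber92}. The learning rule follows R-max~\cite{bt02}. The hardness proof encodes congruences in demand functions, as Ekberg and Yi do~\cite{ey15}.

\section{Preliminaries}

\paragraph{Scheduling problem.}
A task system has $n$ tasks $\langle\mathcal C_i,D_i,\mathcal A_i\rangle$, split into a set $H$ of hard tasks and a non-empty set $F$ of soft tasks. Here $\mathcal C_i$ and $\mathcal A_i$ are rational distributions on finite domains of positive integers, and
\[
c_i:=\max\dom(\mathcal C_i)\le D_i\le\min\dom(\mathcal A_i).
\]
Each task releases a job at time $0$, and further jobs after gaps drawn from $\mathcal A_i$. A job released at $r$ has \emph{window} $[r,r+D_i)$ and needs $X\sim\mathcal C_i$ units of work in it. All draws are independent. A soft job that does not complete in its window costs $w_i>0$. The \emph{age} of a task is the time since its last release, and is $0$ at a release.

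Tick $t$ is the interval $[t,t+1)$. It offers one \emph{slot}, in which one unit of work is executed. A scheduler may use randomness and all releases and completions seen so far. It is \emph{safe} if no hard job is late, for all gaps and computation times in the domains. This is the notion of~\cite{ggr18} when domains and supports coincide. We assume that a safe scheduler exists. Hence, in every release pattern allowed by the domains,
\begin{equation}\label{eq:dbf}
\text{the hard jobs with windows in an interval of length $x$ have } \textstyle\sum c_i\le x .
\end{equation}
In particular, $\sum_{i\in H,\,D_i\le x}c_i\le x$ and $\sum_{i\in H}c_i/\min\dom(\mathcal A_i)\le1$.

We write $\Cost_t(\sigma)$ for the expected cost under $\sigma$ of the jobs with deadline at most $t$, and $\OPT_t$ for its minimum over safe schedulers. Let $N$ be the maximum of $2$, $n$ and all possible gaps. Let $W=\sum_{i\in F}w_i/\E[\mathcal A_i]$, and note that $w_{\max}\le NW$. Let $u_i(x)$ be the expected number of releases of task $i$ in $x$ ticks, starting from age $0$. From any other age this expectation is at most $u_i(x)$, and Wald's identity gives $u_i(x)\le(x+N)/\E[\mathcal A_i]$. Running times count arithmetic operations, on numbers of polynomial length, and random draws.

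\paragraph{Speed-up.}
Let $\eps=1/k$ for an integer $k\ge2$. At \emph{speed $1+\eps$}, every $k$-th tick has a \emph{spare} slot after its regular slot. The quantity $\OPT_t$ always refers to unit speed.

\paragraph{A shield.}
Let $\Rem(t,d)$ be the sum, over the hard jobs pending at time $t$ and due by $d$, of $c_i$ minus the work received. Let $\Fut(t,d)$ be the largest $\sum c_i$ of hard jobs released after $t$ and due by $d$ that the current ages and the domains allow. Put $\Load=\Rem+\Fut$. For fixed $d$, the load never increases, and it drops by at least one whenever a hard job due by $d$ is served.

The \emph{shield} permits an action in a slot of tick $t$ if the following holds for every $d>t$: the current load for $d$, less one if the action serves a hard job due by $d$, is at most the number of later slots before time $d$. By EDF we mean earliest deadline first on the hard jobs only.

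\begin{lemma}\label{lem:shield}
\begin{enumerate}
\item[(a)] Under a safe unit-speed scheduler, $\Load(t,d)\le d-t$. For $d>t$ and any set of hard tasks, their share of $\Load(t,d)$, less one if tick $t$ serves one of their jobs due by $d$, is at most $d-t-1$.
\item[(b)] At either speed, a scheduler that takes only permitted actions is safe, and the EDF action is then always permitted. At speed $1+\eps$, only $d\le t+2kN$ has to be checked.
\item[(c)] At speed $1+\eps$, EDF reaches within $3kN$ ticks a time at which no hard job released earlier is pending.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let every hard job need $c_i$ units and every hard task release as early as it can.

For (b), permitted actions preserve the invariant that the load for $d$ is at most the number of slots left before $d$. It holds initially by (a), and it excludes misses. EDF either serves a job due by $d$, or the load is $\Fut(t,d)\le d-t-1$ by~\eqref{eq:dbf}. Since $\Rem\le N$, the test holds as soon as $N$ spare slots remain before $d$.

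For (c), if no such time occurs during $x$ ticks, then all their slots do hard work. At most $N$ units are pending initially and at most $x+N$ are released, so $\lfloor x/k\rfloor\le2N$. \qed
\end{proof}

\paragraph{Frames.}
Fix a sufficiently large absolute constant $C$. Let $T=2^L$ be the least power of two that is at least $(CkN)^4$, and $q$ the least power of two that is at least $CkL$. We have $q=O(\eps^{-1}\log(N/\eps))$ and $q\le T$.

A \emph{frame} is an interval of $T$ ticks, renumbered from $0$. It starts with known ages and with no earlier job pending. Its \emph{cost} is that of the missed soft jobs whose windows lie inside it. This cost is at most $B:=nTw_{\max}\le N^2WT$. Let $V^*$ be the least expected cost of the frame under a safe unit-speed scheduler. The next two sections prove the following.

\begin{proposition}\label{prop:frame}
At speed $1+\eps$, a frame can be scheduled with permitted actions only, in time $\exp(q^{O(1)})$ per tick, at expected cost at most $V^*+\eps WT/8$.
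\end{proposition}

\section{A Compressed MDP}\label{sec:compress}

We fix a frame. We build an MDP $\Gamma$ that is small apart from the ages of the soft tasks, and compare it with the frame in both directions.

\paragraph{Large and small jobs.}
The \emph{scale} of task $i$ is the power of two $\Delta$ with $\Delta\le D_i<2\Delta$. There are at most $L$ scales. A \emph{potential job} is a pair $j=(i,r)$, $0\le r<T$, such that task $i$ releases at $r$ with probability $\pi_j>0$. For soft tasks we keep only those with $r+D_i\le T$.

For each scale $\Delta$, cut the frame into \emph{blocks} of length $\Delta$. A task releases at most one job per block of its scale. For a block $K$, let $Z_K=\sum\pi_jw_i$, over the potential soft jobs of that scale with $r\in K$. These jobs get the \emph{cap}
\[
\kappa_j=\min\{c_i,\lfloor qw_i\Delta/Z_K\rfloor\},\qquad\text{so that}\qquad \textstyle\sum_j\pi_j\kappa_j\le q\Delta .
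\]
A hard job has cap $\kappa_j=c_i$. A job is \emph{large} if $\kappa_j>\Delta/q^{36}$ and \emph{small} if $1\le\kappa_j\le\Delta/q^{36}$. The jobs of a hard task are all large or all small. By~\eqref{eq:dbf}, there are at most $2Lq^{36}$ large hard tasks.

Call a released soft job \emph{oversized} if it is not large and $X>\kappa_j$. We never try to complete oversized jobs. Let $\Xi$ be their expected total cost. An oversized job from block $K$ has $w_i<XZ_K/(q\Delta)$, and a unit-speed scheduler gives at most $3\Delta$ units to the jobs from $K$. As $\sum_KZ_K\le2WT$, we obtain:
\begin{equation}\label{eq:oversized}
\text{at unit speed, oversized jobs cost at least } \Xi-6WT/q \text{ in expectation.}
\end{equation}

\paragraph{Indices.}
A small job $j$ consists of the \emph{units} $m\le\kappa_j$ with $p_m:=\Prob(X\ge m)>0$. Unit $m$ \emph{exists} if $j$ is released and $X\ge m$. Its \emph{payoff} is
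\[
w_i\mathbf 1_{X=m}\ \text{ if $j$ is soft},\qquad \mathbf 1_{X\ge m}+(c_i-m)\mathbf 1_{X=m}\ \text{ if $j$ is hard}.
\]
In the hard case, this is the decrease of $\Rem$ caused by executing the unit. Let $v_m$ be the expected payoff, given that $j$ is released. Take the least concave majorant of the points $(\sum_{m\le y}p_m,\sum_{m\le y}v_m)$, $y\ge0$. The \emph{index} $\gamma_m$ is its slope on the $m$-th piece. Indices are non-increasing in $m$, and at most $w_i$ for a soft job. A \emph{segment} is a maximal run of units with equal index. By construction,
\begin{equation}\label{eq:index}
\textstyle\sum_{m\le y}v_m\le\sum_{m\le y}\gamma_mp_m,\quad\text{with equality if $y$ ends a segment.}
\end{equation}

\begin{lemma}\label{lem:index}
\begin{enumerate}
\item[(a)] Under any scheduler, the expected payoff of the existing units of $j$ left unexecuted is at least their expected total index. Equality holds if the scheduler abandons $j$ only between segments.
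\item[(b)] If $j$ is hard and pending after $y$ units, its remaining existing units have conditional expected total index at most $c_i-y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix all randomness except $X$, with $j$ released. Let $y$ be the number of units of $j$ executed if $j$ does not complete. Unit $m$ exists and is left unexecuted exactly when $y<m\le X$. The two expectations in (a) are thus $\sum_{m>y}v_m$ and $\sum_{m>y}\gamma_mp_m$. Now apply~\eqref{eq:index}, which is an equality at the last unit. For (b), note that $\sum_{m>y}v_m=(c_i-y)\Prob(X>y)$. \qed
\end{proof}

\paragraph{Bundles.}
A scale with small jobs has $\Delta\ge q^{36}$. For it we define the integers
\[
g=\Delta/q^6,\qquad h=\Delta/q^{14},\qquad \xi=\Delta/q^{17}.
\]
A \emph{bundle} $b$ consists of the potential small jobs of one kind (hard or soft) and one scale, with release in $[o_b-g,o_b)$ and deadline in $[f_b,f_b+g)$, where $o_b$ and $f_b$ are multiples of $g$. It is \emph{open} during $[o_b,z_b)$, where $z_b=f_b-qg$. Thus $\Delta/2\le z_b-o_b<2\Delta$. It is \emph{mature} from time $o_b+\Delta/q$ on. At most $4q^6$ bundles of one scale open simultaneously, and at most $q^{13}$ bundles are open at any time.

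List the segments of all jobs of $b$ by non-increasing index. To \emph{serve} $b$ is to execute the first existing unit in this list that has not been executed yet. This is possible online while $b$ is open. Let $N_b(\lambda)$ be the number of existing units of $b$ with index at least $\lambda$, and put
\[
M_b(\lambda)=\E[N_b(\lambda)],\qquad R_b(x)=\int_0^\infty(M_b(\lambda)-x)^+\,d\lambda .
\]
View each unit as a mass equal to its probability of existing. Then $R_b(x)$ is the least total index that can remain after mass $x$ is removed.

Let $Y(t,d)$ be the small tasks' share of $\Fut(t,d)$, plus $\sum c_i$ over the small hard jobs that are released by $t$, due by $d$, and whose bundle is not mature at $t$. A job counted in $Y(t,d)$ is released after $t-2\Delta/q$. Hence
\begin{equation}\label{eq:young}
\text{it has } D_i\le2(d-t) \text{ and is released after } t-4(d-t)/q .
\end{equation}

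\paragraph{Typical runs.}
Let $\ev$ be the event that all of the following hold.
\begin{itemize}
\item For each bundle and each cut of its list between segments, the number of existing units before the cut is within $\xi$ of its mean. For a hard bundle, so is the total payoff after the cut.
\item $|Y(t,d)-\E[Y(t,d)]|\le(d-t)/q$ for all $t<T$ and $t<d\le t+2kN$.
\item At most $2q^{37}$ large soft jobs of each scale are released in each block.
\end{itemize}

\begin{lemma}\label{lem:typical}
$\Prob(\ev)\ge1-T^{-10}$.
\end{lemma}
\begin{proof}
Each quantity is a sum of independent contributions of the tasks. If these lie in $[0,u]$ and the mean of the sum is at most $v$, a deviation of $x\le v$ has probability at most $2\exp(-x^2/(3uv))$. In the first item take $u=\Delta/q^{36}$ and $v=q\Delta$. In the second, \eqref{eq:young} and~\eqref{eq:dbf} allow $u=2(d-t)/q^{36}$ and $v=2(d-t)$. In the third take $u=1$ and $v=q^{37}$. Each of the $O(T^2)$ conditions fails with probability at most $2e^{-q/3}$, and $q\ge CL$. \qed
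\end{proof}

\paragraph{The MDP $\Gamma$.}
Every second spare slot is \emph{reserved} and does not appear in $\Gamma$. The horizon of $\Gamma$ is $T$. A state consists of the ages of the soft tasks and an \emph{internal state}. The latter is either $\bot$ or records:
\begin{itemize}
\item the age of each large hard task and the progress of its job;
\item a set of at most $q^{38}$ \emph{admitted} large soft jobs, with their progress;
\item for each open bundle $b$, the number $x_b$ of slots given to it.
\end{itemize}

In tick $t$ the controller first admits some potential large soft jobs $(i,t)$, \emph{whether or not they are released}. It may then give the regular slot to an admitted job, a large hard job or an open bundle. It may give an unreserved spare slot to an open bundle. An admitted job has computation time $\mathcal C_i$ and leaves at completion or at its deadline. The controller pays $w_i$ for each released large soft job that it does not admit, $w_i$ for each admitted job that is late, and $R_b(x_b+h)$ when a soft bundle $b$ closes.

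The controller may also \emph{give up}, which costs $B$ and leads to the cost-free sink $\bot$. It is forced to give up if its action violates one of the conditions below. Here $\Load^{\rm lg}$ is the share of the large hard tasks, and $t<d\le t+2kN$.
\begin{enumerate}
\item[(S1)] $\Load^{\rm lg}(t,d)$, less one if the regular slot serves a large hard job due by $d$, is at most $d-t-1$.
\item[(S2)] $\Load^{\rm lg}(t,d)+\sum_bR_b(x_b+h)+\E[Y(t,d)]\le(1+\eps/4)(d-t)$. The sum is over the mature open hard bundles with $f_b\le d$.
\item[(S3)] Every hard bundle closes with $R_b(x_b+h)=0$.
\end{enumerate}

There are at most $\exp(q^{40})$ internal states and actions, and a tick costs at most $4B$. Because unreleased jobs may be admitted, the ages of the soft tasks affect only the costs, and not the internal transitions.

\begin{lemma}\label{lem:realise}
A policy for $\Gamma$ with expected cost $v$ yields a scheduler for the frame, at speed $1+\eps$, that takes only permitted actions and has expected cost at most $v+\Xi+WT/q$.
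\end{lemma}
\begin{proof}
The scheduler runs the policy and serves the job or bundle that it selects. Admitted jobs that were not released are simulated while the processor idles. The reserved slots are shared cyclically among the scales, so each scale gets at least $g/q-1\ge 4q^6\cdot2h$ of them in any $g$ ticks. With these, each bundle is served $2h$ more times within $g$ ticks of opening. The scheduler switches to EDF for the rest of the frame if the policy gives up, if the shield forbids an action, or if an event of probability zero occurs.

\emph{Hard bundles.} On $\ev$, a hard bundle served $x+2h$ times has remaining worst-case work at most $R_b(x+h)$. To see this, take the shortest prefix of its list with mean number of units at least $x+h$, or the whole list if there is none. It has at most $x+h+2\xi$ existing units. Once these are executed, the remaining worst-case work is the payoff of the rest of the list. By~\eqref{eq:index}, this payoff has mean at most $R_b(x+h)$, so it is at most $R_b(x+h)+\xi$. Another $\xi$ slots reduce it by $\xi$ or to zero, and $3\xi\le h$.

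\emph{The shield does not intervene on $\ev$.} By (S3), closed hard bundles are finished. By (S2), $\Load(t,d)\le(1+\eps/2)(d-t)$. If $d-t\ge8k$, this is at most the number of slots in ticks $t+1,\dots,d-1$. If $d-t<8k$, no small job contributes to the load, by~\eqref{eq:young} and because open bundles have $f_b>t+qg$. Then (S1) suffices.

\emph{Cost.} Consider the run without the shield. The run of $\Gamma$ is independent of the computation times of small jobs. For a soft bundle $b$ that closes before any giving up, consider the rule that follows the list and starts a new segment only while fewer than $x_b+h+\xi$ units have been executed. For other soft bundles let the rule execute nothing. The scheduler executes every unit that this rule does. By Lemma~\ref{lem:index}(a), the small soft jobs that are not oversized cost at most $\E[U]$ in expectation, where $U$ is the total index that the rule leaves unexecuted.

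On $\ev$, a closed bundle contributes at most $\int(N_b(\lambda)-x_b-h-\xi)^+d\lambda\le R_b(x_b+h)$ to $U$. In all cases, $U$ plus the cost of the large jobs is at most $B$. So on $\ev$ this sum is at most the cost paid in $\Gamma$. The complement of $\ev$, which includes all interventions of the shield, adds at most $2BT^{-10}\le WT/q$. \qed
\end{proof}

\begin{lemma}\label{lem:relax}
The optimal expected cost of $\Gamma$ is at most $V^*-\Xi+10WT/q$.
\end{lemma}
\begin{proof}
Let $\sigma^*$ be an optimal safe unit-speed scheduler for the frame. We build a policy that simulates $\sigma^*$, drawing privately whatever is not part of $\Gamma$. It admits exactly the released large soft jobs. On $\ev$ it has room for them, as at most $6Lq^{37}\le q^{38}$ are pending; otherwise it may give up. It serves large jobs exactly when $\sigma^*$ does, so (S1) holds by Lemma~\ref{lem:shield}(a).

The remaining slots are handled by \emph{servers}. Put $\lambda_\ell=(1+1/q)^\ell W/q$. A soft unit is in \emph{layer} $\ell\ge0$ if its index lies in $[\lambda_\ell,\lambda_{\ell+1})$, and it is \emph{low} if its index is below $W/q$. Since $w_{\max}\le NW$, there are at most $5qL$ layers. Each scale has one server for its small hard units and one for each layer. A server receives the regular slots in which $\sigma^*$ executes one of its units. The unreserved spare slots are shared cyclically among the servers, so each gets at least $x/q^3-1$ of them in any $x$ ticks. A server holds \emph{tokens} of bundles, and serves a token of an open bundle $b$ by giving the slot to $b$. For the analysis we let the servers run even after the policy has given up.

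\emph{Soft servers.} Fix a scale and a layer. Let $N_b$ be the number of existing units of bundle $b$ in the layer and $M_b$ its mean. Give $b$ a total of $m_b=\lceil(M_b-2\xi)^+\rceil$ tokens. On $\ev$ we have $m_b\le N_b$. The server always picks a token whose bundle closes first. This rule serves the largest possible number of tokens, for any sequence of slots~\cite{glover67}.

Suppose $\sigma^*$ executes $x_b^*$ of these $N_b$ units. Mark $\min(m_b,x_b^*)$ tokens of each $b$. Consider the marked tokens of bundles whose open period lies in $[y,z)$. If there are any, then $z-y\ge\Delta/2$. They correspond to distinct units that $\sigma^*$ executes in $[y-g,z+2qg)$. Their number thus exceeds the server's regular slots in $[y,z)$ by at most $3qg$, which is less than its spare slots there. By Hall's theorem, all marked tokens can be served. Hence, on $\ev$, the server loses at most $\sum_b(N_b-x_b^*)$ tokens, the number of its units that $\sigma^*$ leaves unexecuted.

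To bound $R_b(x_b+h)$, remove from each layer of $b$ a mass equal to its served tokens plus $2\xi$. The total removed is at most $x_b+h$, and the mass left in each layer is at most the number of its lost tokens. So, on $\ev$, the sum of $R_b(x_b+h)$ over soft bundles is at most
\[
(1+1/q)\,(\text{index of layered units unexecuted by }\sigma^*)+\E[\text{index of existing low units}].
\]
The low units that $\sigma^*$ executes have total index at most $WT/q$. Let $v^*\le2WT$ be the expected cost under $\sigma^*$ of the small soft jobs that are not oversized. By Lemma~\ref{lem:index}(a), the displayed bound has expectation at most $(1+1/q)v^*+WT/q\le v^*+3WT/q$.

\emph{Hard servers.} Fix a scale. Give each hard bundle $m_b=\lceil(M_b(0)-h)^+\rceil$ tokens. On $\ev$, the scheduler $\sigma^*$ executes at least $m_b$ units of $b$. Pair the $u$-th token with the $u$-th tick in which it does so. A token is due at maturity if its tick precedes $o_b$, and at closing otherwise. This is known at time $o_b$.

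If the tick of a token arrives while its bundle is open and the token is unserved, the server serves it \emph{directly}. All other slots of the server are \emph{free}. A free slot serves an unserved token of an open bundle, with earliest due time.

On $\ev$, no token misses its due time. Otherwise let $z$ be the first due time missed. Let $y\ge0$ be least such that every free slot in $[y,z)$ serves a token due by $z$. Consider these tokens together with the missed one. By minimality of $y$, their bundles open at or after $y$, so $z-y\ge\Delta/q$. Their ticks are distinct and lie in $[y-g,z+2qg)$. None of them is served directly before $z$, so those of their ticks that lie in $[y,z)$ are free regular slots. Their number is therefore at most the number of free regular slots in $[y,z)$ plus $3qg$. But it exceeds the number of all free slots there, which includes at least $q^2g-1$ spare slots. This is a contradiction.

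So (S3) holds on $\ev$. Moreover, a mature open bundle has $x_b\ge\min(x_b^*,m_b)$, where $x_b^*$ now counts the units of $b$ that $\sigma^*$ has executed so far.

\emph{Condition (S2).} Fix $t$ and a mature open hard bundle $b$. Let $U_b$ be the total index of its existing units not yet executed by $\sigma^*$, and $\Rem_b^*$ its remaining worst-case work under $\sigma^*$. On $\ev$, either $R_b(x_b+h)=0$ or
\[
R_b(x_b+h)\le\int_0^\infty(N_b(\lambda)-x_b^*)^+\,d\lambda\le U_b .
\]
Let $\mathcal F_t$ be the history of $\sigma^*$ at time $t$, which determines $x_b$. Conditioning on it, Lemma~\ref{lem:index}(b) gives $R_b(x_b+h)\,\Prob(\ev\mid\mathcal F_t)\le\Rem_b^*$. Let $\ev'$ be the event that $\Prob(\ev\mid\mathcal F_t)\ge1-1/q$ for all $t<T$. By Markov's inequality, it fails with probability at most $qT^{-9}$.

Now fix $d$, and put $t'=\max\{0,\lceil t-4(d-t)/q\rceil\}$ and $d'=d+\lfloor(d-t)/q\rfloor$. A bundle in the sum of (S2) has $qg<d-t$, so its jobs are due by $d'$. By~\eqref{eq:young}, the jobs counted in $Y(t,d)$ have received no work before $t'$. The actual releases up to $t$, followed by the worst case after $t$, form a legal continuation from $t'$. Hence, under $\sigma^*$,
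\[
\Load^{\rm lg}(t,d)+\textstyle\sum_b\Rem_b^*+Y(t,d)\le\Load(t',d')\le d'-t'\le(1+5/q)(d-t).
\]
On $\ev\cap\ev'$, the left side of (S2) is thus at most $(1+8/q)(d-t)$, and (S2) holds.

The policy therefore never gives up on $\ev\cap\ev'$. The complement contributes at most $4BT(T^{-10}+qT^{-9})\le WT/q$. Large jobs cost the same as under $\sigma^*$. Adding the bound for soft bundles and using~\eqref{eq:oversized} proves the lemma. \qed
\end{proof}

\section{Planning by Sampling}\label{sec:plan}

The MDP $\Gamma$ is still exponential, because it contains the ages of all soft tasks. We solve it approximately, using only the properties listed in the next lemma.

\begin{lemma}\label{lem:plan}
Consider an MDP with horizon $T=2^L\ge N$ and states $(s,\alpha)$, where $s\in S$ and $\alpha$ is the vector of ages of the soft tasks. Assume that $s$ evolves independently of $\alpha$, given the actions. Assume that the cost of a tick lies in $[0,c_{\max}]$, depends on $\alpha$ only through the set of tasks that release, and changes by at most $w_i$ when $i$ is added to this set. For $0<\eta\le1$, put
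\[
\beta=\frac{\eta^2}{16\ln(2|S|)},\qquad m=\lceil6(L+1)/\beta\rceil .
\]
There is a randomised policy whose expected cost exceeds the optimum by at most $48\eta L^2WT+2LT^2c_{\max}2^{-m}$. Its time per tick is polynomial in $T$, $|S|$, $N^m$ and the number of actions.
\end{lemma}

\paragraph{Tracked tasks.}
We recurse on dyadic intervals $I=[t_0,t_1)$, with halves $I_{\rm l}$ and $I_{\rm r}$. A \emph{context} $\chi$ for $I$ consists of:
\begin{itemize}
\item a set $P$ of \emph{tracked} tasks, each with a time $r_i\le t_0$ and its age at $r_i$;
\item the ages at $t_0$ of the other tasks.
\end{itemize}
A context defines a law on ages from $t_0$ on, in which the tasks evolve independently from their recorded ages. In particular, the ages $\alpha_P$ of the tracked tasks at $t_0$ are random. At the root, $P$ is empty.

Let $I^+=[t_0,t_1+|I|)$. Let $Z(I)$ be the expected total weight of the releases of untracked tasks in $I^+$, where a release of $i$ weighs $w_i$. On entering $I$, we \emph{promote} every untracked task with
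\[
w_iu_i(|I|)>\beta Z(I).
\]
It becomes tracked within $I$, with $r_i=t_0$. Call the new context $\chi'$ and the new tracked set $P'$.

A task that releases in $I$ has on average at least $u_i(|I|)$ releases in $I^+$. So the expected number of tasks that are promoted at $I$ and release in $I$ is at most $1/\beta$. Call a tracked task \emph{awake} at $t$ if it released in $(r_i,t]$. The age of any other tracked task is determined by the context. At a leaf, the number of awake tasks is a sum of independent indicators with mean at most $(L+1)/\beta$. By the Chernoff bound, it exceeds $m$ with probability at most $2^{-m}$.

\paragraph{The algorithm.}
A \emph{table} at time $t$ is a function of $s$ and of the tracked ages, with values in $[0,(T-t)c_{\max}]$. Given a table $\varphi$ at $t_1$, let $V_I^\varphi(s,\alpha)$ be the optimal expected cost over $I$ with terminal cost $\varphi$. The procedure $\Val(I,\chi,\varphi)$ approximates it as follows.
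\begin{enumerate}
\item Promote tasks to obtain $\chi'$.
\item If $|I|=1$, apply the Bellman equation to $\varphi$, using the untracked ages in $\chi'$. Do so for all tracked ages with at most $m$ awake tasks, and set the other entries to $0$. Call the result $f$.
\item Otherwise, draw the ages of the tasks outside $P'$ at the midpoint, once, from their law under $\chi'$. This gives a context $\chi''$ for $I_{\rm r}$. Compute $\psi=\Val(I_{\rm r},\chi'',\varphi)$ and then $f=\Val(I_{\rm l},\chi',\psi)$.
\item Return $f$ with the recorded ages substituted for the tasks in $P'\setminus P$.
\end{enumerate}

The policy is $\Play([0,T),\chi,0)$, where $\chi$ holds the initial ages. The procedure $\Play(I,\chi,\varphi)$ first promotes tasks. If $|I|=1$, it takes an action that is optimal for $\varphi$ at the true state. Otherwise it computes $\psi$ as in step~3 and runs $\Play(I_{\rm l},\chi',\psi)$. It then runs $\Play$ on $I_{\rm r}$ with $\varphi$, in the context formed by $P'$ and the \emph{true} untracked ages at the midpoint.

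\begin{proof}[of Lemma~\ref{lem:plan}]
Each computed table is stored as a list of at most $|S|(nN+1)^m$ non-zero entries, and expectations are sums over such lists. A call of $\Val$ visits fewer than $2T$ intervals, and a tick needs at most $L$ calls. This gives the running time.

\emph{Concentration.} Let $|I|>1$ and $Z=Z(I)$. Fix $s$ and the ages of $P'$ at the midpoint. Regard $G_s=V_{I_{\rm r}}^\varphi$ as a function of the independent ages $\alpha_i$, $i\notin P'$, at the midpoint. Let $y_i(\alpha_i)$ be the expected weight of the releases of $i$ in $I_{\rm r}$ from age $\alpha_i$. Since $i$ was not promoted, $y_i\le\beta Z$. Also $\sum_i\E[y_i]\le Z$.

Replacing $\alpha_i$ by $\alpha_i'$ changes $G_s$ by at most $y_i(\alpha_i)+y_i(\alpha'_i)$. Indeed, a policy for one age can be run at the other by feeding it a private copy of task $i$. This changes neither the law of the internal states nor the terminal cost, which does not depend on $i$. It changes the running cost by at most $w_i$ for each release of either copy.

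Reveal the ages one at a time. The $i$-th martingale difference of $G_s$ is at most $y_i+\E[y_i]\le2\beta Z$ in absolute value, so its conditional variance is at most $4\beta Z\,\E[y_i]$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E\bigl[e^{\lambda(G_s-\E G_s)}\bigr]\le e^{4\lambda^2\beta Z^2}\qquad\text{for }|\lambda|\le1/(2\beta Z).
\]
Sum over $s$ and both signs, and take $\lambda=\sqrt{\ln(2|S|)/\beta}\,/(2Z)$. This yields
\begin{equation}\label{eq:conc}
\E\Bigl[\max_s|G_s-\E G_s|\Bigr]\le\frac{\ln(2|S|)}{\lambda}+4\lambda\beta Z^2=\eta Z .
\end{equation}
If $Z=0$, the bound is trivial. The maximum is over $S$ only. We will average over the tracked ages, so that $\beta$ does not have to depend on their number.

\emph{Error of $\Val$.} Define $\Err(I,\chi)=Tc_{\max}2^{-m}$ at leaves, and otherwise
\[
\Err(I,\chi)=\Err(I_{\rm l},\chi')+e(I,\chi),\qquad e(I,\chi)=\E[\Err(I_{\rm r},\chi'')]+2\eta Z(I).
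\]
We claim that for every table $\varphi$,
\[
\E\Bigl[\max_s\bigl|\Val(I,\chi,\varphi)(s,\alpha_P)-V_I^\varphi(s,\alpha)\bigr|\Bigr]\le\Err(I,\chi),
\]
where the expectation is over the draws of $\Val$ and over $\alpha$ at $t_0$ under $\chi$. At a leaf, the only error is the truncation to $m$ awake tasks.

Otherwise, let $\alpha$ denote the ages at the midpoint under $\chi'$, independent of the draws of $\Val$. Its untracked part and the one in $\chi''$ are independent samples of the same law. The induction hypothesis for $I_{\rm r}$ and two uses of~\eqref{eq:conc} give
\begin{equation}\label{eq:mid}
\E\Bigl[\max_s\bigl|\psi(s,\alpha_{P'})-V_{I_{\rm r}}^\varphi(s,\alpha)\bigr|\Bigr]\le e(I,\chi).
\end{equation}
Now $V_I^\varphi$ is the value of $I_{\rm l}$ with terminal cost $V_{I_{\rm r}}^\varphi$, and actions do not influence the ages. So~\eqref{eq:mid} also bounds the expectation of $\max_s|V_{I_{\rm l}}^\psi-V_I^\varphi|$. The induction hypothesis for $I_{\rm l}$, applied for each value of $\psi$, proves the claim.

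\emph{Loss of $\Play$.} In the actual run, let $\ell(I)$ be the expectation of the cost paid in $I$, plus $\varphi$ at its end, minus $V_I^\varphi$ at its start. It is $0$ at leaves, and at the root it is the excess over the optimum. Telescoping gives
\[
\ell(I)=\ell(I_{\rm l})+\ell(I_{\rm r})+\E\bigl[V_{I_{\rm l}}^\psi-V_I^\varphi\bigr]+\E\bigl[V_{I_{\rm r}}^\varphi-\psi\bigr],
\]
with the last two terms evaluated at the start and at the midpoint of $I$.

The contexts of $I$ and its ancestors involve a task only up to its promotion. The table $\varphi$ depends only on these contexts and on private draws. Conditionally on them, the true ages therefore have the law given by $\chi$. By~\eqref{eq:mid}, each of the last two terms is at most $\E[e(I,\chi)]$.

Along any path from the root, sampled ages have the same law as true ages. So $\E[Z(I)]$ is at most the expected weight of all releases in $I^+$. The releases in $[0,2T)$ have expected weight at most $3WT$, and each time lies in at most two intervals $I^+$ of a given length. Hence $\sum\E[Z(I)]\le6WT$ on each level of the recursion. Unfolding $\Err$, the sum of $\E[e(I,\chi)]$ over one level is at most $12\eta LWT+12\eta WT+T^2c_{\max}2^{-m}$. Multiplying by $2L$ proves the lemma. \qed
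\end{proof}

\begin{proof}[of Proposition~\ref{prop:frame}]
Apply Lemma~\ref{lem:plan} to $\Gamma$, with $\eta=q^{-3}$ and $c_{\max}=4B$. The loss is at most $WT/q$, and $m=q^{O(1)}$. By Lemmas~\ref{lem:relax} and~\ref{lem:realise}, the resulting scheduler has expected cost at most $V^*+12WT/q\le V^*+\eps WT/8$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps=1/k$. For every task system whose hard tasks are schedulable, there is a safe randomised scheduler $\sigma$ of speed $1+\eps$, computed uniformly from the system in time $\exp((\eps^{-1}\log N)^{O(1)})$ per tick, such that
\[
\Cost_t(\sigma)\le\OPT_t+\eps Wt\qquad\text{for all }t\ge T^2=(N/\eps)^{O(1)} .
\]
In particular, its limiting expected cost per tick is at most the optimal unit-speed mean cost plus $\eps W$.
\end{theorem}
\begin{proof}
The scheduler repeats \emph{cycles}. A cycle is a frame, scheduled by Proposition~\ref{prop:frame}, followed by EDF until no earlier hard job is pending. Soft jobs pending at the end of a cycle are dropped. By Lemma~\ref{lem:shield}, the scheduler is safe, and EDF runs for at most $3kN$ ticks per cycle. Jobs whose window is not inside a frame cost at most $4kN\cdot nw_{\max}\le\eps WT/8$ per cycle. A last, incomplete frame costs at most $B\le\eps Wt/8$.

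Run a scheduler attaining $\OPT_t$ on the same releases, with independent computation times. Condition on both runs up to the start of one of our frames. If its older jobs are regarded as private simulations, this scheduler is a safe unit-speed scheduler for that frame. Its expected cost there is thus at least $V^*$. Summing Proposition~\ref{prop:frame} over the at most $t/T$ frames that end by time $t$ gives the bound. \qed
\end{proof}

\section{Model-Based Learning}\label{sec:learn}

We now assume, as in~\cite{bcgpr21}, that only the deadlines, the costs and the domains are known. The shield needs nothing else. Some computation times of soft tasks may be impossible to observe safely, so we treat unobserved ones optimistically.

\begin{theorem}\label{thm:learn}
Theorem~\ref{thm:main} holds for all $t\ge T^{11}$ with a scheduler that is given only the deadlines, the costs and the domains of the distributions.
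\end{theorem}
\begin{proof}
Describe each distribution by its \emph{hazard rates} $\Prob(X=y\mid X\ge y)$. There are at most $2nN$ of them, and they define the law of a frame from any initial ages. Each tick is a Bernoulli trial of one arrival rate per task. Each executed unit is a trial of one completion rate. A rate is \emph{known} once it has had $T^9$ trials, and its estimate is the frequency in these trials.

At the start of each cycle, build a model $\Upsilon'$ as follows.
\begin{itemize}
\item Known rates get their estimates.
\item Unknown completion rates of soft tasks are set to $1$. The computation times of these tasks get the domain $\{1,\dots,c_i\}$.
\item Other unknown rates are set to $0$, except at the largest element of the domain, where they are $1$.
\end{itemize}
Then run the cycle of Theorem~\ref{thm:main} for $\Upsilon'$. Safety is unaffected.

By Hoeffding's inequality, all estimates are within $T^{-4}$ of the truth, except with probability $4nNe^{-2T}$. That event adds at most $\eps Wt/8$ to the expected cost. Consider a cycle that starts with accurate estimates. Let $p$ be the probability that it contains a trial of a rate that was unknown at its start. A frame has at most $(n+2)T$ trials, so coupling the trials changes its expected cost by at most $\delta:=B(p+(n+2)T^{-3})$.

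No arrival rate of $\Upsilon'$ exceeds the true one by more than $T^{-4}$. So mean gaps shrink by at most $N^2T^{-4}$, and the value of $W$ in $\Upsilon'$ is at most $2W$. By Proposition~\ref{prop:frame}, the true expected cost of the frame is at most $V^*(\Upsilon')+\eps WT/4+\delta$.

Let $\Upsilon''$ be $\Upsilon'$ with the unknown soft completion rates restored to their true values. A scheduler for $\Upsilon'$ can simulate one for $\Upsilon''$, idling in place of jobs that completed early. So $V^*(\Upsilon')\le V^*(\Upsilon'')$.

Finally, run in $\Upsilon''$ the optimal scheduler for the true frame. It is safe there, since safety refers to the domains. On the same releases and hard computation times, every arrival trial and hard completion trial that it makes in the frame also occurs in our cycle, because the cycle completes all these hard jobs. Coupling thus gives $V^*(\Upsilon'')\le V^*+\delta$.

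The frame therefore costs at most $V^*+3\eps WT/8+2Bp$ in expectation. At most $2nNT^9$ cycles contain a trial of an unknown rate. So the terms $2Bp$ sum to at most $4nNBT^9\le\eps Wt/8$ in expectation. The rest of the proof of Theorem~\ref{thm:main} adds at most $\eps Wt/4$. \qed
\end{proof}

\section{Scheduling at Unit Speed}\label{sec:hard}

With spare slots, the shield only has to look polynomially far ahead. Without them, the safety of running a soft job can depend on a deadline that is exponentially far away.

\begin{theorem}\label{thm:hard}
Fix $0<\eps<1/2$. Consider task systems with schedulable hard tasks, one soft task, deterministic computation times, domains equal to supports, and time parameters in unary. It is coNP-hard to distinguish an optimal mean cost of at most $\eps W$ from one of at least $(1-\eps)W$.

Moreover, suppose there is a uniform safe unit-speed scheduler that takes quasi-polynomial time per tick and has cost at most $\OPT_t+Wt/2$ for all $t$ beyond a quasi-polynomial bound. Then SAT has a randomised quasi-polynomial algorithm.
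\end{theorem}
\begin{proof}
Take a 3-CNF formula with $m$ clauses, and attach the first odd primes to its variables. An integer $u$ encodes the assignment in which a variable is true when its prime divides $u$. By the Chinese remainder theorem, every assignment is encoded by an odd $u$. For a clause $\phi$, let $b_\phi$ be twice the product of its primes. Put $b=\max_\phi b_\phi$, $M=2m$ and $Q=\lceil8mb^2/\eps\rceil$. Call $u$ \emph{good for $\phi$} if it is even or its assignment satisfies $\phi$. This depends only on $u\bmod b_\phi$. The system has the following tasks.
\begin{itemize}
\item For each $\phi$ and $1\le u\le b_\phi$, a hard \emph{clause task} with computation time $1$. Its deadline is $uM$ if $u$ is good for $\phi$, and $uM+1$ otherwise. Its gaps are uniform on the multiples of $M$ in $[b_\phi M,QM]$.
\item A hard \emph{carrier} with computation time $M$, and deadline and gap $2M$.
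\item A soft task with computation time $M/2+1$, deadline $M$, gap $2M$ and cost $1$. Thus $W=1/(2M)$.
\end{itemize}

The demand of the tasks of $\phi$ in an interval of length $z$ is largest when all of them release at its start and then as often as possible. It is then at most $\lfloor z/M\rfloor$. For $z=uM$, equality holds exactly when $u$ is good for $\phi$. So all clause tasks together demand at most $z/2$. For $z=uM$ with $u$ odd, they can demand exactly $z/2$ if and only if $u$ satisfies the formula. The carrier also demands at most $z/2$. So the hard tasks are schedulable, by EDF.

Call the period $[2Mj,2M(j+1))$ \emph{quiet} if no clause task releases in $[2Mj-bM,2Mj]$. In a quiet period, no clause job is pending before the midpoint $o=2Mj+M$, and all clause tasks may release at $o$. Let $t\ge QM$ be a multiple of $2M$. Each of the at most $mb$ clause tasks releases at most $4t/(QM)$ jobs before $t$ in expectation, and each release spoils at most $b$ periods. So on average at most $\eps Wt$ of the first $Wt$ periods are not quiet.

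Suppose the soft job of a quiet period completes. Then the carrier has at least $M/2+1$ units left at $o$. If it has exactly that many, its share of $\Load(o,o+z)$ is at most $z/2+1$, with equality exactly when $z$ is an odd multiple of $M$.

If the formula is satisfiable, and all clause tasks release at $o$, then $\Load(o,o+z)>z$ for some $z$. By Lemma~\ref{lem:shield}(a), a safe scheduler misses the soft job in every quiet period. So $\OPT_t\ge(1-\eps)Wt$.

If the formula is unsatisfiable, then $\Load(o,o+z)<z+1$ for all $z$, and the load is an integer. It is then safe to start each quiet period with $M/2-1$ ticks of the carrier followed by the soft job, and to use EDF at all other times. So $\OPT_t\le\eps Wt$. This proves the first claim.

For the second, take $\eps=1/8$ and simulate the scheduler for quasi-polynomially many ticks. If the formula is satisfiable, no soft job of a quiet period completes. If it is not, at least $Wt/4$ of them complete in expectation, so one does with probability at least $1/4$. \qed
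\end{proof}

\paragraph{Conclusions.}
At unit speed, even a crude approximation of the optimal miss ratio is intractable. With any fixed speed-up, a safe scheduler can learn to come within $\eps$ of it after polynomially many ticks, with quasi-polynomial work per tick. We do not know whether polynomial work suffices for fixed $\eps$, or whether the additive error $\eps W$ can be replaced by a relative one.

\end{document}
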